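# A Short Proof of the Long-Path Response Time Bound for DAG Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2022, He, Guan, Lv, Jiang and Chang sharpened Graham's bound for a DAG task under work-conserving scheduling on identical cores by taking several paths of the DAG into account. This paper proves their bound with two short lemmas. The first reroutes one of the chosen paths through the first vertex of a longest path. The second deduces that every time unit reduces either the longest remaining path or the workload that the paths must leave uncovered. The proof is self-contained, and it allows preemption and early completion. It also gives the later, stronger form of the bound, in which none of the chosen paths has to be a longest path. It is presented in the original discrete-time model and then extended to continuous-time schedules with finitely many scheduling events.

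## I. Introduction

Consider a DAG (directed acyclic graph) task $G$ on $m$ identical cores, under a scheduler that never idles a core while a vertex is waiting for one. Graham [1] bounded its response time $R$ in terms of the total workload $vol(G)$ and the longest path length $len(G)$. He et al. [2] showed that more can be gained from $k+1\le m$ disjoint generalized paths $\lambda_0,\dots,\lambda_k$ (paths that may skip vertices), where $\lambda_0$ is a longest path:

$$
R\le \min_{j\in[0,k]}\left\{len(G)+\frac{vol(G)-\sum_{i=0}^{j}len(\lambda_i)}{m-j}\right\}. \tag{1}
$$

The term $j=0$ is Graham's bound.

The intuition for the term $j=k$ is simple. While one of the $k+1$ paths is waiting for a core, the other paths occupy at most $k$ cores, so at least $m-k$ cores execute workload outside the paths. The difficulty is that the vertex whose waiting delays the task may lie on none of the paths. In [2], the paths are kept fixed, and the difficulty is resolved by rearranging the executed workload.

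In this paper, we let the paths change as the execution proceeds. If a longest remaining path is waiting, one of the $k+1$ paths can be rerouted to start at the waiting vertex, without reducing the workload that the paths cover. The intuition above then applies literally, and (1) follows by counting time units.

The argument never uses the assumption that $\lambda_0$ is a longest path, so it also proves the stronger statement of [3]. The bounds themselves are due to [2] and [3], and the contribution here is the proof.

Section II discusses earlier proofs, and Section III fixes the model. Section IV contains the whole proof in the discrete-time model of [2]. Section V treats continuous time, and Section VI concludes.

## II. Related Work

For arbitrary work-conserving schedulers, (1) is Theorem 2 of [2]. Its derivation takes ten lemmas. It splits the vertices into unit vertices, normalizes the schedule by moving workload between cores, and traces both a critical path and a restricted critical path. It then builds a list of virtual paths, treating four kinds of time intervals separately. He, Guan, Zhao and Lv [3] removed the assumption on $\lambda_0$ by generalizing these lemmas. These are the only proofs of the full bound that we know of, and our proof needs none of their constructions. A related bound based on the degree of parallelism [4] does not dominate (1), as reported in [3].

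For schedulers with vertex priorities, Ueter, Günzel, von der Brüggen and Chen [5] gave a short proof of a bound of the same form. It requires a preemptive scheduler that gives lower priority to the vertices on the chosen paths. Their proof contains the count of $m-k$ cores described in Section I, which we also use. They handle a waiting vertex outside the paths through the priority rule. We handle it by rerouting, which asks nothing of the scheduler.

Two further ingredients are classical. Charging each time unit to either the remaining workload or the longest remaining path is the textbook analysis of greedy scheduling [6, Section 27.1]. Exchanging the segments of two paths at a common vertex is a standard combinatorial device, used for example in [7]. To our knowledge, its use to prove (1) is new. No result from these works is assumed below.

## III. Preliminary

### A. Task Model

A task is a finite DAG $G=(V,E)$. The weight of a vertex $v$ is its worst-case execution time (WCET) $c(v)\ge 0$, and $vol(G)$ is the sum of all weights. We write $u\prec v$, and call $u$ an *ancestor* of $v$, if $u\ne v$ and a path leads from $u$ to $v$.

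A *generalized path* is a possibly empty set of vertices that is totally ordered by $\prec$. Its length $len(\cdot)$ is the sum of its weights. Every generalized path is contained in a path, so the longest path length $len(G)$ is also the largest length of a generalized path. We use the same notation for any DAG with vertex weights.

### B. Runtime Behavior

The task is released at time $0$ on $m$ identical cores. In an *execution sequence*, each vertex $v$ executes for a total time $e(v)\in[0,c(v)]$, on at most one core at a time. Preemption and migration are allowed. The *response time* $R$ is the time at which the last vertex finishes.

An unfinished vertex is *eligible* once all its ancestors have finished, and only eligible vertices execute. The scheduler is *work-conserving*: no core is idle while an eligible vertex is not executing. In particular, a vertex with $e(v)=0$ causes no delay while a core is idle.

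As in [2], time is discrete. Execution times are integers, and the set of executing vertices is constant in each time unit $[t,t+1)$. Section V relaxes this assumption.

### C. A Motivating Example

The following example shows why the intuition of Section I fails for fixed paths.

**Example 1.** Let $G$ have vertices $a,b,x,v$ with WCETs $2,3,2,1$, and edges $(a,v)$ and $(x,v)$. Then $len(G)=3$ and $vol(G)=8$. For $m=2$, $\lambda_0=\{a,v\}$ and $\lambda_1=\{b\}$, the bound (1) equals $5$. It is attained by executing $a$ in $[0,2)$, $b$ in $[0,3)$, $x$ in $[2,4)$ and $v$ in $[4,5)$.

During $[0,2)$, the longest remaining path does not shrink, because $x$ is waiting. No workload outside $\lambda_0\cup\lambda_1$ executes either, so these two time units cannot be charged to anything. Now replace $\lambda_0$ by $\{x,v\}$. The paths cover as much workload as before, but $a$ lies outside them, and both time units can be charged to $a$.

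## IV. Response Time Analysis

Throughout this section, an integer $k\in[0,m-1]$ and a work-conserving execution sequence of $G$ are fixed.

### A. Measuring the Remaining Workload

**Definition 1 (Uncovered Workload).** A *list* of a weighted DAG $H$ consists of $k+1$ generalized paths of $H$, which may overlap. It *covers* the vertices in their union. Let $U(H)$ be the minimum, over all lists, of the total weight of the uncovered vertices. A list that attains this minimum is *optimal*.

**Definition 2 (Remaining Graph).** The vertices of the *remaining graph* $G_t$ are those $v$ that have executed for less than $e(v)$ by time $t$. The weight of $v$ is the part of $e(v)$ still to be executed, which is positive. There is an edge $(u,v)$ between two such vertices whenever $u\prec v$ in $G$.

Passing from $G$ to $G_0$, or from $G_t$ to a later remaining graph, only lowers weights and deletes vertices. The order $\prec$ on the surviving vertices is unchanged. Hence no generalized path becomes longer, and every list restricts to a list with no more uncovered weight. Therefore

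$$
\begin{aligned}
len(G)&\ge len(G_0)\ge len(G_1)\ge\cdots\ge 0,\\
U(G)&\ge U(G_0)\ge U(G_1)\ge\cdots\ge 0.
\end{aligned} \tag{2}
$$

**Method Overview.** Lemma 1 carries out the replacement of Example 1 in general. Lemma 2 uses it to show that every time unit lowers $len(G_t)$ by at least $1$ or $U(G_t)$ by at least $m-k$.

### B. Rerouting a Path

**Lemma 1.** *Let $H$ be a nonempty DAG with positive weights, and let $x$ be the first vertex of a longest generalized path $\pi$ of $H$. Then some optimal list of $H$ covers $x$.*

*Proof.* Take an optimal list $\lambda_0,\dots,\lambda_k$. If it covers no vertex of $\pi$, replace $\lambda_0$ by $\pi$. The covered weight gains $len(\pi)$ and loses at most $len(\lambda_0)\le len(\pi)$, so the new list is optimal and covers $x$.

Otherwise, let $v$ be the first covered vertex of $\pi$, say $v\in\lambda_i$. Consider the two prefixes

$$
\alpha=\{u\in\pi : u\prec v\},\qquad \beta=\{u\in\lambda_i : u\prec v\}.
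$$

Both $\pi$ and $\lambda_i$ pass through $v$, so exchanging the prefixes gives two generalized paths, $(\pi\setminus\alpha)\cup\beta$ and $(\lambda_i\setminus\beta)\cup\alpha$. The first is no longer than $\pi$, so $len(\beta)\le len(\alpha)$.

Replace $\lambda_i$ by the second. No vertex of $\alpha$ was covered, so the covered weight gains $len(\alpha)$ and loses at most $len(\beta)$. The new list is therefore optimal, and it covers $x\in\alpha\cup\{v\}$. ∎

### C. Progress in a Time Unit

**Lemma 2.** *For every integer $t$ with $0\le t<R$, at least one of the following holds:*

1. $len(G_{t+1})\le len(G_t)-1$;
2. $U(G_{t+1})\le U(G_t)-(m-k)$.

*Proof.* Since $t<R$, the graph $G_t$ is nonempty. Let $A$ be the set of vertices executing in $[t,t+1)$. No vertex of $A$ has an ancestor in $G_t$, so a generalized path of $G_t$ contains at most one vertex of $A$.

*Case 1: every longest generalized path of $G_t$ meets $A$.* Each of them loses one unit of length. All other generalized paths already have length at most $len(G_t)-1$, because lengths are integers. The first inequality follows.

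*Case 2: some longest generalized path of $G_t$ avoids $A$.* Its first vertex $x$ has no ancestor in $G_t$, since adding one would make it longer. As $x$ is not executing, work conservation gives $|A|=m$.

By Lemma 1, some optimal list of $G_t$ has a member $\lambda_i$ that contains $x$. Every other vertex of $\lambda_i$ has $x$ as an ancestor, so $\lambda_i$ avoids $A$. The other $k$ members contain at most $k$ vertices of $A$ in total. Thus at least $m-k$ vertices of $A$ are uncovered, and each of them loses one unit of weight. Restricting this list to $G_{t+1}$ gives the second inequality. ∎

### D. The Bound

**Theorem 1** (the bound of [2], [3])**.** *Let $\lambda_0,\dots,\lambda_k$ be pairwise disjoint generalized paths of $G$, where $0\le k\le m-1$. In the model of Section III, every work-conserving execution sequence of $G$ on $m$ identical cores satisfies*

$$
R\le \min_{j\in[0,k]}\left\{len(G)+\frac{vol(G)-\sum_{i=0}^{j}len(\lambda_i)}{m-j}\right\}.
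$$

*Proof.* By (2), the first inequality of Lemma 2 holds in at most $len(G)$ time units, and the second in at most $U(G)/(m-k)$ time units. Hence

$$
R\le len(G)+\frac{U(G)}{m-k}. \tag{3}
$$

The given paths form a list and are disjoint, so $U(G)\le vol(G)-\sum_{i=0}^{k}len(\lambda_i)$. This gives the term $j=k$. Since $k\in[0,m-1]$ was arbitrary, the same result applies to $\lambda_0,\dots,\lambda_j$ for every $j\le k$. ∎

Theorem 1 is Theorem 1 of [3]. Taking $\lambda_0$ to be a longest path gives Theorem 2 of [2], and taking $k=0$ as well gives Graham's bound.

**Example 2.** In Example 1, with $k=1$, the two quantities evolve as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $len(G_t)$ | 3 | 3 | 3 | 2 | 1 | 0 |
| $U(G_t)$ | 2 | 1 | 0 | 0 | 0 | 0 |

The first two time units fall under Case 2 of Lemma 2, and the last three under Case 1.

## V. Extension to Continuous Time

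The proof for the model of [2] is now complete. Lemma 1 and the monotonicity in (2) do not use integrality, so only the division into time units has to change when time is continuous.

**Theorem 2.** *Theorem 1 remains true for real WCETs and execution times in continuous time, provided that the set of executing vertices changes only finitely often.*

*Proof.* Define

$$
\Phi(t)=len(G_t)+\frac{U(G_t)}{m-k}.
$$

Both summands are nonnegative and nonincreasing in $t$. Divide $[0,R)$ into finitely many intervals $[a,b)$, on each of which the set $A$ of executing vertices is constant. We show that $\Phi(a)-\Phi(b)\ge b-a$.

Let $p$ be the largest length of a generalized path of $G_a$ that avoids $A$. During $[a,b)$, a generalized path that avoids $A$ keeps its length, and every other one shrinks at rate $1$. Therefore

$$
len(G_t)=\max\{len(G_a)-(t-a),\ p\}\qquad\text{for } t\in[a,b].
$$

Put $s=\min\{b,\ a+len(G_a)-p\}$. Then $len(G_s)=len(G_a)-(s-a)$, so $\Phi(a)-\Phi(s)\ge s-a$.

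If $s<b$, then $len(G_s)=p$, so some longest generalized path of the nonempty graph $G_s$ avoids $A$. The argument of Case 2 in Lemma 2 gives an optimal list of $G_s$ that leaves at least $m-k$ vertices of $A$ uncovered. These vertices execute throughout $[s,b)$, so $U(G_b)\le U(G_s)-(m-k)(b-s)$. Hence $\Phi(s)-\Phi(b)\ge b-s$.

Summing over all intervals gives $R\le\Phi(0)$, which implies (3). The bound follows from (3) as in Theorem 1. ∎

## VI. Conclusion

This paper derived the long-path bound for work-conserving scheduling on identical cores from one fact about weighted DAGs: an optimal list of paths can be chosen to cover the first vertex of any given longest path. With this fact, the usual step-by-step analysis of greedy scheduling yields the bound of [2] and its strengthening in [3]. The rerouting takes place only in the analysis, so neither the scheduler nor the computation of the bound has to change.

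## References

[1] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM Journal on Applied Mathematics*, vol. 17, no. 2, pp. 416–429, 1969.

[2] Q. He, N. Guan, M. Lv, X. Jiang, and W. Chang, "Bounding the response time of DAG tasks using long paths," in *IEEE Real-Time Systems Symposium (RTSS)*, 2022. arXiv:2211.08800.

[3] Q. He, N. Guan, S. Zhao, and M. Lv, "Multi-path bound for DAG tasks," arXiv:2310.15471, 2023.

[4] Q. He, N. Guan, M. Lv, and Z. Gu, "On the degree of parallelism in real-time scheduling of DAG tasks," in *Design, Automation and Test in Europe (DATE)*, 2023.

[5] N. Ueter, M. Günzel, G. von der Brüggen, and J.-J. Chen, "Parallel path progression DAG scheduling," *IEEE Transactions on Computers*, vol. 72, no. 10, 2023. See Theorem 6 of arXiv:2208.11830.

[6] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.

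[7] I. Gessel and G. Viennot, "Binomial determinants, paths, and hook length formulae," *Advances in Mathematics*, vol. 58, no. 3, pp. 300–321, 1985.
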